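# ON THE EXACT ASYMPTOTICS OF ε-SUBDIFFERENTIALS AND ε-SUBGRADIENT METHODS FOR TAME CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Section 1 reviews what is known about the speed of ε-subgradient methods. We consider closed convex functions which are tame, for instance semialgebraic, near a minimizer. They need not be smooth or finite, and the minimizer need not be isolated.

Section 2 shows that the ε-subdifferential of such a function has a scaling limit as ε → 0. It also determines a finite set of rational characteristic exponents.

Section 3 proves a stability result for subgradient trajectories of homogeneous functions.

Section 4 contains the principal result. An ε-subgradient descent method with bounded steps of divergent sum either converges exponentially in the accumulated step $t$, or satisfies $x-\bar x=t^{-\gamma}(y+o(1))$ with $y\ne0$. The rational number $\gamma$ and the constant $\|y\|$ belong to finite sets that depend only on the function and on $\bar x$. This covers proximal and gradient methods, serious steps of bundle methods, and alternating projections between two semialgebraic convex sets whose distance is attained. A corresponding alternative is proved for Nurminski's averaging method, with bounded iterates and suitable power-law parameters.

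## 1. INTRODUCTION

Let $f$ be a closed proper convex function on $\mathbb R^n$ which attains its minimum $f^*$. The set $\partial_\varepsilon f(x)$ consists of the vectors $g$ such that $f(\zeta)\ge f(x)+\langle g,\zeta-x\rangle-\varepsilon$ for all $\zeta$. Many algorithms have the form

$$x^{s+1}=x^s-\rho_sg^s,\qquad g^s\in\partial_{\varepsilon_s}f(x^s),\qquad 0<\rho_s\le\bar\rho,\qquad t_s=\sum_{j<s}\rho_j\to\infty. \tag{1}$$

E.A. Nurminski [1] proved that the mapping $\partial_\varepsilon f$ has a local Lipschitz constant of order $1/\varepsilon$. He used this to establish convergence of a method with averaged ε-subgradients. His estimate degenerates as $\varepsilon\to0$, and it is this limit that governs the speed of convergence.

R. Correa and C. Lemaréchal [2] gave a general convergence theory for (1). S.M. Robinson [3] obtained linear convergence of descent methods under a growth condition. For degenerate problems, Łojasiewicz inequalities give upper bounds of power type, as in the work of H. Attouch and J. Bolte [4] and of J.M. Borwein, G. Li and L. Yao [5]. Such bounds do not show that a run has a definite order of convergence. They allow logarithmic factors, oscillation between different powers, and spiralling. H. Ochiai, Y. Sekiguchi and H. Waki [6] found exact rates of alternating projections for particular classes of sets.

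More is known for smooth problems in continuous time. K. Kurdyka, T. Mostowski and A. Parusiński [7] proved Thom's conjecture that a convergent analytic gradient trajectory has a limiting direction. B. Choi and P.-K. Hung [8] characterized the possible rates and directions. L. Bungert and M. Burger [9] studied the limiting profiles of flows of exactly homogeneous convex functionals. Convexity together with a Łojasiewicz inequality does not ensure a limiting direction [10].

We call $f$ *tame near* $\bar x$ if the graph of its restriction to some closed ball about $\bar x$ is globally subanalytic. Semialgebraic functions have this property, as do finite maxima of analytic functions under finitely many analytic constraints.

We prove that, for a tame convex function, a descent method of the form (1) which does not converge exponentially in $t_s$ satisfies

$$x^s=\bar x+t_s^{-\gamma}\bigl(y+o(1)\bigr),\qquad y\ne0. \tag{2}$$

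The possible $\gamma$ and $y$ are described by scaling limits of $\partial_\varepsilon f(\bar x)$. We know of no earlier theorem of this kind for general semialgebraic convex problems, even for the proximal point method or for alternating projections.

Three ideas are borrowed:

- the use of the quotient $f(x)/\|x\|^p$ to control motion on the sphere comes from [7];
- the monotonicity of this quotient for homogeneous flows is used in [9];
- Theorem 1 is a nonsmooth counterpart of H. Schulz's decomposition of smooth convex functions of finite type [11].

The main new step is Lemma 3. It requires only that the iterates be close in position to homogeneous trajectories. No control of their subgradients is needed.

We do not describe the direction of exponentially convergent runs. Apart from Theorem 5, we do not decide which of the finitely many exponents a given run selects.

## 2. SCALING PROPERTIES OF THE ε-SUBDIFFERENTIAL MAPPING

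Let $f$ be tame near a minimizer $\bar x$. Normalize so that $\bar x=0$ and $f^*=0$, and set $f=+\infty$ outside the ball in the definition of tameness. The sets $K_\varepsilon=\{f\le\varepsilon\}$ are then compact. The letters $C$ and $c_0$ denote positive constants which may change from line to line.

The word *definable* refers to the structure generated by the globally subanalytic sets and all real power functions. Definability is preserved by first-order constructions, and a definable subset of $\mathbb R$ is a finite union of points and intervals. We use the following published facts.

**(F1)** A definable real function of $r>0$ either vanishes for small $r$, or is asymptotic to $ar^b$ as $r\to0$, with $a\neq0$ [12, 13].

**(F2)** For a globally subanalytic family of such functions, the exponents $b$ are rational and take finitely many values [12, 13].

**(F3)** Let $Q$ be a lower semicontinuous definable function with bounded domain, and let $c\in\mathbb R$. There are $b\in(0,1)$ and $C$ such that $|Q(\theta)-c|^{1-b}\le C\|\omega\|$ whenever $|Q(\theta)-c|\le1/C$ and $\omega$ is a Fréchet subgradient of $Q$ at $\theta$. This is the nonsmooth Kurdyka–Łojasiewicz inequality [14], combined with (F1).

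Convergence of closed sets means pointwise, hence locally uniform, convergence of their distance functions. Epi-convergence of functions means convergence of their epigraphs. By (F1), every definable one-parameter family of closed sets containing the origin has a definable limit.

We also need a fact about convex functions. Suppose that closed convex functions $G_r\ge0$ with $G_r(0)=0$ epi-converge to $G$. Then

$$\partial_1G_r(0)\to\partial_1G(0). \tag{3}$$

Indeed, $\partial_1G_r(0)=\{G_r^*\le1\}$, the conjugates epi-converge [15, Theorem 11.34], and the level $1$ exceeds $G^*(0)=0$.

In the first theorem we take $\mathbb R^n$ to be the linear span of $\operatorname{dom}f$.

**Theorem 1.** *There are linear coordinates and rational numbers $0\le\alpha_1\le\dots\le\alpha_n\le1$ with the following properties, where $D=\operatorname{diag}(\alpha_i)$ and $\varepsilon\to0$.*

*The sets $\varepsilon^{-D}K_\varepsilon$ converge to a compact convex set $K$ with nonempty interior. The functions $\varepsilon^{-1}f(\varepsilon^D\,\cdot)$ epi-converge to a closed convex function $\Phi$ with $\Phi(t^Dy)=t\Phi(y)$ for $t>0$. In the dual coordinates,*

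$$\varepsilon^{D-I}\partial_\varepsilon f(0)\to\partial_1\Phi(0).$$

Proof: For a linear form $\ell\ne0$, let $w_\varepsilon(\ell)=\max_{K_\varepsilon}|\ell|$. For $\varepsilon\le1$ we have $\varepsilon K_1\subset K_\varepsilon\subset K_1$, and $K_1$ has nonempty interior. By (F2), $w_\varepsilon(\ell)$ has exact order $\varepsilon^{\alpha(\ell)}$ for some rational $\alpha(\ell)\in[0,1]$.

The sets $\{\ell:\alpha(\ell)\ge a\}\cup\{0\}$ are nested subspaces. Choose a basis $\ell_1,\dots,\ell_n$ such that each of them is spanned by a part of the basis. Use these forms as coordinates, with $\alpha_i=\alpha(\ell_i)$. The sets $\varepsilon^{-D}K_\varepsilon$ are uniformly bounded, so they converge to a compact convex set $K\ni0$.

For $t\le1$, the inclusion $K_{t\varepsilon}\subset K_\varepsilon$ gives $t^DK\subset K$. Hence the space of forms vanishing on $K$ is invariant under $t^D$. If this space is nonzero, it contains an eigenvector $\ell$, which is a combination of basis forms with one common exponent $a$. The choice of the basis gives $\alpha(\ell)=a$. But

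$$\varepsilon^{-a}w_\varepsilon(\ell)\to\max_K|\ell|=0,$$

a contradiction. Thus $K$ has nonempty interior.

The epi-limit $\Phi$ exists by definability. Replacing $\varepsilon$ by $t\varepsilon$ gives its scaling law. The last assertion is (3). ∎

Algorithms use a fixed Euclidean norm, so we also need limits in which all coordinates are scaled equally. For $\beta\in(0,1)$ put

$$p=1/\beta,\qquad f_r(y)=r^{-p}f(ry).$$

**Lemma 1.** *As $r\to0$, the functions $f_r$ epi-converge to a definable closed convex function $F=F_\beta\ge0$. It vanishes at $0$ and is positively homogeneous of degree $p$. There is $\kappa>0$ such that, for small $r$, every point of norm at most $r^{-\kappa}$ in one of the sets $\operatorname{epi}f_r$, $\operatorname{epi}F$ lies within $r^\kappa$ of the other.*

Proof: The limit exists by definability. Homogeneity follows from $f_r(\lambda y)=\lambda^pf_{\lambda r}(y)$.

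Let $d(r,M)$ be the largest absolute difference between the distance functions of the two epigraphs on the ball of radius $M$. It is nondecreasing in $M$, and it tends to zero as $r\to0$ for fixed $M$. Therefore the definable function

$$M(r)=\sup\{M\le1/r:\ M\,d(r,M)\le1\}$$

tends to infinity. By (F1) it exceeds $r^{-\kappa}$ for some $\kappa>0$. ∎

The function $F_\beta$ does not depend on the ball to which $f$ was restricted. Taking $r=\varepsilon^\beta$ in (3) gives

$$\varepsilon^{\beta-1}\partial_\varepsilon f(0)\to\partial_1F_\beta(0).$$

We call $\beta$ a *characteristic exponent* if $F_\beta$ takes a finite positive value. By conjugacy, this means that the limit set above is not a cone.

Let $\theta$ be a unit vector and $g\in\partial F(\theta)$. The subgradient inequality along the ray through $\theta$ gives Euler's identity $\langle g,\theta\rangle=pF(\theta)$. We can therefore write

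$$g=pF(\theta)\theta+\omega,\qquad\omega\perp\theta. \tag{4}$$

For every unit vector $\theta'$,

$$F(\theta')\ge F(\theta)+\langle\omega,\theta'-\theta\rangle-\tfrac12pF(\theta)\|\theta'-\theta\|^2.$$

So $\omega$ is a Fréchet subgradient of the restriction of $F$ to the unit sphere. By (F3), for every $c$ there are $b\in(0,1)$ and $C$ such that

$$|F(\theta)-c|^{1-b}\le C\|\omega\|\qquad\text{when }|F(\theta)-c|\le1/C. \tag{5}$$

**Theorem 2.**

*(i) The characteristic exponents are rational and finite in number.*

*(ii) Let $\beta<1/2$. The nonzero solutions of*

$$\gamma y\in\partial F_\beta(y),\qquad\gamma=\frac{\beta}{1-2\beta}, \tag{6}$$

*have finitely many different norms. Such solutions can exist only if $\beta$ is characteristic.*

*(iii) If $0\in\operatorname{int}K$ in Theorem 1, the characteristic exponents are exactly those $\alpha_i$ which lie in $(0,1)$.*

Proof: (i) Consider the family

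$$\varphi(r;y,\eta)=\min\{f(x):\|x-ry\|\le\eta r\},$$

with infinite values replaced by $0$. It is globally subanalytic and does not involve $\beta$. Suppose that $0<F_\beta(y)<\infty$. By lower semicontinuity, $F_\beta$ has a positive minimum on a closed ball of some radius $\eta>0$ about $y$. Epi-convergence shows that $\varphi(r;y,\eta)$ has exact order $r^{1/\beta}$. Now apply (F2).

(ii) If $y$ solves (6), then $\theta=y/\|y\|$ has a subgradient with $\omega=0$, and

$$F(\theta)=\gamma\|y\|^{2-p}/p>0.$$

By (5), the values of $F$ at unit vectors having a subgradient with $\omega=0$ have no finite accumulation point. They form a definable set, so there are finitely many.

(iii) For small $\varepsilon$, the set $K_\varepsilon$ lies between the boxes $|x_i|\le c_0\varepsilon^{\alpha_i}$ and $|x_i|\le C\varepsilon^{\alpha_i}$. If $\beta=\alpha_i$, it follows that $F_\beta$ is finite and positive at the $i$-th coordinate vector.

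Now let $\beta$ differ from all $\alpha_i$, and let $F_\beta(y)<\infty$. The outer box gives $y_i=0$ whenever $\alpha_i>\beta$. The inner box then gives $\varepsilon^\beta y\in K_{\eta\varepsilon}$ for each $\eta>0$ and all small $\varepsilon$. Hence $F_\beta(y)=0$. ∎

The hypothesis in (iii) cannot be omitted. The function equal to $x^4$ for $x\ge0$ and to $|x|^3$ for $x\le0$ has two characteristic exponents in dimension one.

## 3. PERTURBED TRAJECTORIES OF HOMOGENEOUS MULTIFUNCTIONS

Let $G\ge0$ be closed and convex, with $G(0)=0$. A *$G$-trajectory* is a locally absolutely continuous solution of $z'\in-\partial G(z)$ starting in $\operatorname{dom}G$. There is exactly one for each such starting point. Along it, $\|z\|$ is nonincreasing, and $G(z)$ is absolutely continuous with derivative $-\|z'\|^2$ [16].

In this section $F=F_\beta$ with $\beta<1/2$. Thus $p>2$ and $\gamma=1/(p-2)$. Put

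$$u(x)=\frac{\|x\|^{-1/\gamma}}{p(p-2)},\qquad\theta(x)=\frac{x}{\|x\|},$$

with $u(0)=+\infty$.

**Lemma 2.** *Let $z$ be an $F$-trajectory which does not vanish on $[t',t'']$, and let $Q(t)=F(\theta(z(t)))$. Then $Q$ is nonincreasing and $\frac{d}{dt}u(z)=Q$.*

*For every $c\ge0$ there is a function $\Psi(q)=C\operatorname{sign}(q-c)|q-c|^b$, with $0<b<1$, and a neighbourhood of $c$, both independent of $z$, with the following property. If $Q$ stays in this neighbourhood, the length of $\theta(z)$ is at most*

$$\Psi(Q(t'))-\Psi(Q(t'')).$$

*When $c=0$, this difference also bounds $\log(\|z(t')\|/\|z(t'')\|)$.*

Proof: Write $r=\|z\|$ and $\theta=\theta(z)$. By homogeneity and (4),

$$-z'=r^{p-1}(pQ\theta+\omega).$$

Separating the radial and tangential parts, and differentiating $Q=F(z)/r^p$, we obtain almost everywhere

$$r'=-pQr^{p-1},\qquad\theta'=-r^{p-2}\omega,\qquad Q'=-r^{p-2}\|\omega\|^2.$$

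These identities give the first assertions.

Where $Q\ne c$, inequality (5) gives

$$\|\theta'\|=-Q'/\|\omega\|\le-C|Q-c|^{b-1}Q'.$$

Almost everywhere on $\{Q=c\}$ we have $Q'=0$, and hence $\theta'=0$. Integration proves the length estimate.

If $c=0$, then wherever $Q>0$,

$$-(\log r)'=-pQQ'/\|\omega\|^2\le-CQ^{2b-1}Q'\le-CQ^{b-1}Q'.$$

Where $Q=0$ we have $r'=0$. Integration completes the proof. ∎

We now pass to curves that are only close to trajectories. On such a curve $F$ may be infinite, so $Q$ is not available. We replace it by difference quotients of $u$, which depend on positions alone.

**Lemma 3.** *Let $\sigma>0$ and $\nu=\sigma/(2+2\gamma)$. There is $S^*$, depending only on $F$ and $\sigma$, with the following property. Suppose that $S\ge S^*$, that $x(t)\to0$ as $t\to\infty$, and that:*

*(i) for every $T\ge S$, some $F$-trajectory $z$ satisfies $\|x(t)-z(t)\|\le T^{-\gamma-\sigma}$ on $[T,8T]$;*

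*(ii) $u(x(\hat t))\le\hat t^{\,1+\nu/2}$ for some $\hat t\ge2S$.*

*Then $t^\gamma x(t)$ converges to a nonzero solution of (6).*

Proof: For $k\ge0$ put $T_k=2^{k-1}\hat t$, and let $z_k$ be the trajectory supplied by (i) on $[T_k,T_{k+3}]$. Set

$$U_k=u(x(T_k)),\qquad q_k=(U_{k+1}-U_k)/T_k.$$

We first record a comparison. Suppose that, at some time in $[T_k,T_{k+3}]$, one of $u(x)$ and $u(z_k)$ is at most $20T_k^{1+\nu}$. The corresponding point has norm at least $c_0T_k^{-\gamma-\gamma\nu}$, so the relative distance between the two points is $O(T_k^{\gamma\nu-\sigma})$. Since $\nu+\gamma\nu=\sigma/2$, at this time

$$|u(x)-u(z_k)|\le\tfrac12\eta_kT_k,\qquad\|\theta(x)-\theta(z_k)\|\le\eta_k,\qquad\Bigl|\log\frac{\|x\|}{\|z_k\|}\Bigr|\le\eta_k, \tag{7}$$

where $\eta_k=CT_k^{-\sigma/2}$. We take $S^*$ large enough that $\sum2\eta_k\le1$.

Next we prove by induction that

$$U_k,\ U_{k+1}\le T_k^{1+\nu}. \tag{8}$$

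Condition (ii), comparison (7) and monotonicity of $\|z_0\|$ give $U_0,U_1\le CT_0^{1+\nu/2}$. This proves (8) for $k=0$ if $S^*$ is large. It also gives $|q_0|\le CT_0^{\nu/2}$.

Assume (8) for all indices up to $k$. Then $u(z_k(T_{k+1}))\le2T_k^{1+\nu}$. By Lemma 2, $u(z_k)$ is concave for as long as it is finite. It is therefore at most $14T_k^{1+\nu}$ on $[T_k,T_{k+3}]$. In particular, $z_k$ does not vanish there, and (7) holds throughout this interval.

Consider the mean values of $Q$ along $z_k$ on the intervals $[T_j,T_{j+1}]$, for $j=k,k+1,k+2$. By (7), they differ from $q_k,q_{k+1},q_{k+2}$, respectively, by at most $\eta_k$. Since $Q$ is nonnegative and nonincreasing,

$$-\eta_k\le q_{k+1}\le q_k+2\eta_k, \tag{9}$$

$$q_{k+2}-\eta_k\le Q\le q_k+\eta_k\qquad\text{on }[T_{k+1},T_{k+2}]. \tag{10}$$

Summing (9) over the indices treated so far gives $q_j\le q_0+1$ for $j\le k+1$. Hence

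$$U_{k+1},\ U_{k+2}\le U_0+(|q_0|+1)T_{k+2}\le CT_0^{\nu/2}T_{k+1}\le T_{k+1}^{1+\nu}$$

for large $S^*$. This closes the induction.

By (9), $q_k$ converges to some $c\ge0$. Take the function $\Psi$ of Lemma 2 for this $c$, and put

$$d_k=\Psi(q_k+\eta_k)-\Psi(q_{k+2}-\eta_k).$$

By (10) and the Hölder continuity of $\Psi$,

$$0\le d_k\le\Psi(q_k)-\Psi(q_{k+2})+C\eta_k^b.$$

The differences telescope and $\eta_k$ decreases geometrically, so $\sum d_k<\infty$.

For large $k$, Lemma 2 together with (7) and (10) bounds the oscillation of $\theta(x)$ on $[T_{k+1},T_{k+2}]$ by $d_k+2\eta_k$. Thus $\theta(x(t))$ converges. If $c=0$, the same bound applies to $\log\|x(t)\|$, which contradicts $x(t)\to0$. Hence $c>0$.

The relation $U_{k+1}=U_k+q_kT_k$ gives $U_k/T_k\to c$. By (7) and (10), also $u(x(t))/t\to c$. Consequently $t^\gamma x(t)\to y\ne0$.

It remains to identify $y$. The curves $Z_k(\tau)=T_k^\gamma z_k(T_k\tau)$ are $F$-trajectories, and they converge uniformly on $[1,8]$ to $\tau^{-\gamma}y$. For every $\zeta\in\operatorname{dom}F$,

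$$\tfrac12\|Z_k(\tau)-\zeta\|^2-\tfrac12\|Z_k(1)-\zeta\|^2\le\int_1^\tau\bigl(F(\zeta)-F(Z_k)\bigr).$$

By lower semicontinuity and Fatou's lemma, the limit curve satisfies the same inequality. In particular $F(y)<\infty$. Divide by $\tau-1$ and let $\tau\downarrow1$. The result is $\langle\gamma y,\zeta-y\rangle\le F(\zeta)-F(y)$, which is (6). ∎

## 4. DESCENT AND MULTISTAGE ALGORITHMS

We return to process (1) for a closed proper convex function which attains its minimum. Put

$$e_s=2\rho_s\varepsilon_s+\rho_s^2\|g^s\|^2,\qquad E_s=\sum_{j\ge s}e_j.$$

Expanding the square gives, for every $\zeta\in\operatorname{dom}f$,

$$\|x^{s+1}-\zeta\|^2\le\|x^s-\zeta\|^2-2\rho_s\bigl(f(x^s)-f(\zeta)\bigr)+e_s. \tag{11}$$

**Theorem 3.** *Suppose that, for some $A>0$ and all $s\ge1$,*

$$E_s\le C\bigl(f(x^s)-f^*\bigr)+Ct_s^{-2A}. \tag{12}$$

*Then $x^s$ converges to a minimizer $\bar x$. If $f$ is tame near $\bar x$, one of the following holds:*

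*(i) $\|x^s-\bar x\|=O(t_s^{-\lambda})$ for every $\lambda<A$;*

*(ii) formula (2) holds with $\gamma=\beta/(1-2\beta)<A$, where $\beta<1/2$ is a characteristic exponent at $\bar x$ and $y$ solves (6).*

*In case (ii), if $f(x^s)$ is nonincreasing, then also*

$$t_s^{1+2\gamma}\bigl(f(x^s)-f^*\bigr)\to\beta\gamma\|y\|^2. \tag{13}$$

Proof: *Step 1: convergence.* This part is standard [2]. By (12), $\sum e_s<\infty$. By (11), the distance to each minimizer converges, and $\sum\rho_s(f(x^s)-f^*)<\infty$. Some cluster point is therefore a minimizer, and it is the limit of the whole sequence.

Normalize and restrict $f$ as in Section 2. For large $s$ the iterates lie in the ball, and $g^s$ remains an $\varepsilon_s$-subgradient. Let $x(t)$ be the piecewise linear curve with $x(t_s)=x^s$.

*Step 2: a priori estimates.* Suppose that $\|x(t)\|=O(t^{-\lambda})$, where $0\le\lambda\le A$. We claim that for every large $T$ there is an index $a$ with $T/2\le t_a<T$ and

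$$f(x^a)=O(T^{-2\lambda-1}),\qquad E_a=O(T^{-2\lambda-1}+T^{-2A}). \tag{14}$$

Write $E(T)=\sum_{t_s\ge T}e_s$. Sum (11), with $\zeta=0$, over the indices with $T/2\le t_s<T$. One of these indices satisfies

$$f(x^a)\le C\bigl(T^{-2\lambda}+E(T/2)\bigr)/T.$$

By (12),

$$E(T)\le E_a\le C\bigl(T^{-2\lambda-1}+T^{-2A}+E(T/2)/T\bigr).$$

Start from the fact that $E(T)$ is bounded. Each use of this inequality improves its decay exponent by one, until the exponent reaches $\min(2\lambda+1,2A)$. This proves (14).

*Step 3: the exponent.* Define

$$\gamma=\sup\{\lambda\ge0:\ \|x(t)\|=O(t^{-\lambda})\}.$$

We show that $\gamma>0$. The quantity $\max_{x\in K_\varepsilon}\operatorname{dist}(x,K_0)$ tends to zero with $\varepsilon$. By (F1) it is $O(\varepsilon^b)$ for some $b>0$. Use (14) with $\lambda=0$, and let $\zeta$ be the projection of $x^a$ onto $K_0$. By (11), all later iterates and their limit lie within

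$$\bigl(\|x^a-\zeta\|^2+E_a\bigr)^{1/2}$$

of $\zeta$. This is bounded by a negative power of $T$, so $\gamma>0$.

If $\gamma\ge A$, alternative (i) holds. Assume from now on that $\gamma<A$. Put $p=2+1/\gamma$, $\beta=1/p$ and $F=F_\beta$. We verify the hypotheses of Lemma 3.

*Step 4: comparison with an $f$-trajectory.* Take $\kappa$ from Lemma 1, and fix $0<\eta<\min(1/4,\gamma,\gamma\kappa/2)$. Choose $a$ by (14) with $\lambda=\gamma-\eta$. Let $w$ be the $f$-trajectory with $w(t_a)=x^a$.

Almost everywhere on $[t_s,t_{s+1}]$, the subgradient inequalities at $x^s$ and at $w$ give

$$\langle-g^s-w',\,x^s-w\rangle\le\varepsilon_s.$$

Since $x(t)-x^s=-(t-t_s)g^s$,

$$\frac{d}{dt}\|x-w\|^2\le2\varepsilon_s+\rho_s\bigl(3\|g^s\|^2+\|w'\|^2\bigr).$$

Also $\int\|w'\|^2\le f(x^a)$. Hence, for all $t\ge T$,

$$\|x(t)-w(t)\|^2\le3E_a+\bar\rho f(x^a)=O\bigl(T^{-2\gamma-1/2}+T^{-2A}\bigr). \tag{15}$$

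*Step 5: comparison with an $F$-trajectory.* Put $r=T^{-\gamma}$ and $W(\tau)=w(T\tau)/r$. Since $Tr^{-2}=r^{-p}$, the curve $W$ is an $f_r$-trajectory. By (14),

$$\|W(1)\|+f_r(W(1))=O(T^{2\eta})=o(r^{-\kappa}).$$

Lemma 1 supplies a starting point for an $F$-trajectory $Z$ such that

$$\|Z(1)-W(1)\|\le r^\kappa,\qquad F(Z(1))\le f_r(W(1))+r^\kappa.$$

Norms and values do not increase along either trajectory, so Lemma 1 applies at every $\tau\ge1$. Thus there is $\tilde Z$ within $r^\kappa$ of $Z$ with $f_r(\tilde Z)\le F(Z)+r^\kappa$. The subgradient inequality at $W$, tested at $\tilde Z$, gives

$$\langle W',W-Z\rangle\le F(Z)-f_r(W)+r^\kappa(1+\|W'\|).$$

In the same way,

$$\langle Z',Z-W\rangle\le f_r(W)-F(Z)+r^\kappa(1+\|Z'\|).$$

Add these inequalities and integrate from $1$ to $\tau\le8$. Both $\int\|W'\|^2$ and $\int\|Z'\|^2$ are at most $r^{-\kappa}$. The Cauchy–Schwarz inequality therefore gives $\|W-Z\|^2=O(r^{\kappa/2})$ on $[1,8]$.

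By homogeneity, $z(t)=rZ(t/T)$ is an $F$-trajectory. Together with (15), this proves condition (i) of Lemma 3 for all large $T$, with any

$$0<\sigma<\min(1/4,\ A-\gamma,\ \gamma\kappa/4).$$

By the definition of $\gamma$, condition (ii) holds at arbitrarily large times. Lemma 3 yields (2) and (6). Theorem 2(ii) shows that $\beta$ is characteristic.

*Step 6: function values.* Euler's identity gives $F(y)=\beta\gamma\|y\|^2$. Put $T=t_s$ and $r=T^{-\gamma}$, so that $r^p=T^{-1-2\gamma}$. Epi-convergence gives $\liminf r^{-p}f(x^s)\ge F(y)$.

For the opposite bound, choose $y_r\to y$ with $f_r(y_r)\to F(y)$, and fix $h\in(0,1/2)$. Sum (11), with $\zeta=ry_r$, over the indices $j$ with $(1-h)T\le t_j<T$. By (2), the initial squared distance is at most $r^2(Ch^2+o(1))$. By (14), the errors sum to $o(r^2)$. Since $f(x^j)\ge f(x^s)$, we obtain

$$\limsup r^{-p}f(x^s)\le F(y)+Ch.$$

Letting $h\to0$ proves (13). ∎

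We call (1) a *descent method* if, for some constant $C$,

$$\varepsilon_s+\rho_s\|g^s\|^2\le C\bigl(f(x^s)-f(x^{s+1})\bigr). \tag{16}$$

For such methods there is no intermediate behaviour between a power law and exponential convergence.

**Theorem 4.** *A descent method converges to a minimizer $\bar x$. Suppose that $f$ is tame near $\bar x$. Then either*

$$\|x^s-\bar x\|=O(e^{-\mu t_s})\qquad\text{for some }\mu>0,$$

*or (2), (6) and (13) hold. In the second case $\gamma$ is rational, and $(\gamma,\|y\|)$ belongs to a finite set depending only on $f$ and $\bar x$.*

Proof: Summing (16) gives $E_s\le C_1(f(x^s)-f^*)$. Hence (12) holds for every $A$. By Theorems 2 and 3, it remains to consider the case in which $\|x^s-\bar x\|$ decreases faster than every power of $t_s$. We use the same normalization as before.

Let $F=F_{1/2}$, with $\kappa$ from Lemma 1. By compactness and lower semicontinuity, there is $\eta>0$ with $C_1\eta\le1/16$ such that

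$$\|y\|\le2,\quad F(y)\le2\eta\quad\Longrightarrow\quad\operatorname{dist}(y,\{F=0\})\le1/10.$$

We claim that $f(x^s)\ge\eta\|x^s\|^2$ for all large $s$.

Otherwise there are arbitrarily large $a$ with $f(x^a)<\eta r^2$, where $r=\|x^a\|>0$. Use Lemma 1 to pass from $x^a/r$ to a nearby point where $F\le2\eta$. Move to a nearest zero of $F$, and use Lemma 1 again. This produces a point $\zeta$ with

$$\|\zeta-x^a\|\le r/8,\qquad f(\zeta)\le r^{2+\kappa}.$$

For $0\le t_s-t_a\le r^{-\kappa}/16$, inequality (11) gives

$$\|x^s-\zeta\|^2\le r^2\Bigl(\frac1{64}+\frac18+\frac1{16}\Bigr)<\frac{r^2}4.$$

Hence $\|x^s\|\ge3r/8$. For large $a$, the last such index has $t_s\ge r^{-\kappa}/32$. Thus $\|x^s\|\ge c_0t_s^{-1/\kappa}$ for arbitrarily large $s$. This contradiction proves the claim.

Now put $V_s=\|x^s\|^2+E_s$. By (11),

$$V_{s+1}\le V_s-2\rho_sf(x^s). \tag{17}$$

The claim gives $V_s\le(\eta^{-1}+C_1)f(x^s)$ for large $s$. Therefore $V_s$ decreases exponentially in $t_s$. ∎

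Let us check (16) for the usual algorithms. Suppose that $f=\varphi+\psi$, where both terms are closed and convex and $\nabla\varphi$ is $L$-Lipschitz. Let $L\bar\rho<2$ and $x^0\in\operatorname{dom}f$, and consider

$$x^{s+1}=\operatorname{prox}_{\rho_s\psi}\bigl(x^s-\rho_s\nabla\varphi(x^s)\bigr),\qquad g^s=(x^s-x^{s+1})/\rho_s.$$

Convexity and the descent lemma give, for all $\zeta$,

$$f(\zeta)\ge f(x^{s+1})+(1-L\rho_s/2)\rho_s\|g^s\|^2+\langle g^s,\zeta-x^s\rangle.$$

We may therefore take $\varepsilon_s=f(x^s)-f(x^{s+1})$, and the choice $\zeta=x^s$ proves (16). This includes the gradient, projected gradient and proximal point methods.

In a proximal bundle method, the aggregate subgradient and its linearization error make the left side of (16) equal to the predicted decrease. So (16) is the usual test for a serious step.

Finally, let $X$ and $Y$ be closed convex semialgebraic sets whose distance is attained. Take $\varphi=\frac12\operatorname{dist}^2(\cdot,Y)$, let $\psi$ be the indicator function of $X$, and put $\rho_s=1$. Theorem 4 gives the following statement.

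**Corollary.** *For such sets, the alternating projections $x^{s+1}=P_XP_Yx^s$ either converge R-linearly, or satisfy $s^\gamma(x^s-\bar x)\to y\ne0$ for a positive rational $\gamma$.*

For example, let $X=\{x_2\ge x_1^2\}$ and $Y=\{x_2=0\}$. Then $F_{1/4}(y)=y_1^4/2$ on the line $y_2=0$, and $F_{1/4}=+\infty$ elsewhere. Equation (6) gives $\gamma=1/2$ and $y=(\pm1/2,0)$.

The next theorem concerns a unique minimizer at which quadratic growth fails. It shows that the slowest rate is attained for every such tame function and every descent method.

**Theorem 5.** *Let $f$ be tame near its unique minimizer $\bar x$, and suppose that $\alpha_1<1/2$ in Theorem 1. Put $\gamma=\alpha_1/(1-2\alpha_1)$. Every descent method satisfies $\|x^s-\bar x\|=O(t_s^{-\gamma})$.*

*Fix $\bar\rho$ and the constant in (16). There are starting points arbitrarily close to $\bar x$ from which every descent method with these constants satisfies (2) with this $\gamma$.*

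Proof: Uniqueness gives $\alpha_1>0$. Put $p=1/\alpha_1$. By Theorem 1, $\max_{K_\varepsilon}\|x\|$ has exact order $\varepsilon^{1/p}$. Thus $f(x)\ge c_0\|x\|^p$ near $0$, and there are points $x^0\ne0$ arbitrarily near $0$ with $f(x^0)\le C\|x^0\|^p$.

Near the minimizer we have $V_s\le Cf(x^s)^{2/p}$. By (17) and the convexity of $V\mapsto V^{1-p/2}$,

$$V_{s+1}^{1-p/2}\ge V_s^{1-p/2}+c_0\rho_s \tag{18}$$

as long as $V_{s+1}>0$. This proves the upper bound.

Now start at one of the points $x^0$ above, with $r=\|x^0\|$ small. By (17), the whole sequence stays near $0$. Start the clock at

$$t_0=r^{-1/\gamma}/\log(1/r)$$

instead of at zero. This shift does not affect (2). Since $V_0=O(r^2)$, inequality (18) gives $V_s\le Ct_s^{-2\gamma}$, with $C$ independent of $r$ and of the sequence.

Apply Steps 2, 4 and 5 of the proof of Theorem 3 with this $\gamma$ and with $A=\gamma+1$. Their estimates use only the upper bound on $\|x(t)\|$. They give condition (i) of Lemma 3 with $S=Nt_0$. Here $N$ allows for the finitely many halvings of $T$ in Step 2, and both $N$ and $\sigma$ are independent of small $r$.

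At $\hat t=2S$, the Cauchy–Schwarz inequality and (16) give

$$\|x(\hat t)-x^0\|^2\le C\hat t\,f(x^0)=o(r^2).$$

Hence $u(x(\hat t))=O(\hat t\log\hat t)$. For small $r$, condition (ii) of Lemma 3 holds and $S\ge S^*$. The lemma completes the proof. ∎

We conclude with the multistage method of [1]:

$$x^{s+1}=x^s-\rho_sv^s,\qquad v^{s+1}=(1-\delta_s)v^s+\delta_sg^s,\qquad g^s\in\partial_{\varepsilon_s}f(x^s), \tag{19}$$

where $0\le\delta_s\le1$ and $v^0=g^0$. It need not be a descent method.

**Theorem 6.** *Let $f$ be a finite convex function which attains its minimum and is tame near each minimizer. Suppose that the iterates of (19) are bounded, that $\rho_s$ has exact order $s^{-a}$, and that*

$$\delta_s\ge c_0s^{-b},\qquad\varepsilon_s=O(s^{-m}),\qquad0\le b<a\le1,\qquad1-a<m\le a-b.$$

*Then the conclusions of Theorem 3 hold with*

$$A=\frac{a+m-1}{2(1-a)}$$

*when $a<1$, and with every $A>0$ when $a=1$.*

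Proof: Choose $L$ which bounds $\|g^s\|$, $\|v^s\|$ and the Lipschitz constant of $f$ on a ball containing the iterates.

If $v^s\in\partial_{\varepsilon'_s}f(x^s)$, then $v^{s+1}$ is a subgradient at $x^s$ with error $(1-\delta_s)\varepsilon'_s+\delta_s\varepsilon_s$. Moving the base point to $x^{s+1}$ adds at most $2L^2\rho_s$ to this error. This is the transport estimate used in [1]. Hence $v^s\in\partial_{\varepsilon'_s}f(x^s)$ for all $s$, where $\varepsilon'_0=\varepsilon_0$ and

$$\varepsilon'_{s+1}=(1-\delta_s)\varepsilon'_s+\delta_s\varepsilon_s+2L^2\rho_s.$$

Since $m\le a-b$, for $s\ge1$ we have

$$\varepsilon'_{s+1}\le(1-\delta_s)\varepsilon'_s+C\delta_ss^{-m}.$$

For large $s$, $\delta_s\ge2m/s$. If then $\varepsilon'_s\le Ms^{-m}$ with $M\ge2C$, it follows that

$$\varepsilon'_{s+1}\le Ms^{-m}(1-\delta_s/2)\le M(s+1)^{-m}.$$

Thus $\varepsilon'_s=O(s^{-m})$.

Process (19) is therefore of the form (1), with directions $v^s$ and with $E_s=O(s^{1-a-m})$. The time $t_s$ has exact order $s^{1-a}$ when $a<1$, and $\log s$ when $a=1$. So (12) holds with the stated values of $A$, and Theorem 3 applies. ∎

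## REFERENCES

[1] Nurminski, E.A., *On ε-Differential Mappings and Their Applications in Nondifferentiable Optimization*, WP-78-58, International Institute for Applied Systems Analysis, Laxenburg, 1978.

[2] Correa, R., and C. Lemaréchal, Convergence of Some Algorithms for Convex Minimization, *Mathematical Programming*, 62 (1993), 261–275.

[3] Robinson, S.M., Linear Convergence of Epsilon-Subgradient Descent Methods for a Class of Convex Functions, *Mathematical Programming*, 86 (1999), 41–50.

[4] Attouch, H., and J. Bolte, On the Convergence of the Proximal Algorithm for Nonsmooth Functions Involving Analytic Features, *Mathematical Programming*, 116 (2009), 5–16.

[5] Borwein, J.M., G. Li, and L. Yao, Analysis of the Convergence Rate for the Cyclic Projection Algorithm Applied to Basic Semialgebraic Convex Sets, *SIAM Journal on Optimization*, 24 (2014), 498–527.

[6] Ochiai, H., Y. Sekiguchi, and H. Waki, Exact Convergence Rates of Alternating Projections for Nontransversal Intersections, *Japan Journal of Industrial and Applied Mathematics*, 41 (2024).

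[7] Kurdyka, K., T. Mostowski, and A. Parusiński, Proof of the Gradient Conjecture of R. Thom, *Annals of Mathematics*, 152 (2000), 763–792.

[8] Choi, B., and P.-K. Hung, *Thom's Gradient Conjecture for Nonlinear Evolution Equations*, arXiv preprint, 2024.

[9] Bungert, L., and M. Burger, Asymptotic Profiles of Nonlinear Homogeneous Evolution Equations of Gradient Flow Type, *Journal of Evolution Equations*, 20 (2020), 1061–1092.

[10] Daniilidis, A., M. Haddou, and O. Ley, A Convex Function Satisfying the Łojasiewicz Inequality but Failing the Gradient Conjecture Both at Zero and Infinity, *Bulletin of the London Mathematical Society*, 54 (2022), 590–608.

[11] Schulz, H., Convex Hypersurfaces of Finite Type and the Asymptotics of Their Fourier Transforms, *Indiana University Mathematics Journal*, 40 (1991), 1267–1275.

[12] van den Dries, L., and C. Miller, Geometric Categories and o-Minimal Structures, *Duke Mathematical Journal*, 84 (1996), 497–540.

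[13] Miller, C., Expansions of the Real Field with Power Functions, *Annals of Pure and Applied Logic*, 68 (1994), 79–94.

[14] Bolte, J., A. Daniilidis, A.S. Lewis, and M. Shiota, Clarke Subgradients of Stratifiable Functions, *SIAM Journal on Optimization*, 18 (2007), 556–572.

[15] Rockafellar, R.T., and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[16] Brézis, H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.
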